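# A WIENER LEMMA FOR METRIC SUBREGULARITY OF LOCALLY COUPLED GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems $0\in g_i(x)+G_i(x_i)$ indexed by the vertices of a graph. The $G_i$ are arbitrary closed multifunctions between Banach spaces. The $g_i$ are Lipschitz, with couplings that either decay exponentially on a graph of subexponential growth or are dominated by a summable convolution kernel on $\mathbb Z^n$. We prove that metric subregularity in one space $\ell^p$, $1\le p<\infty$, implies a componentwise estimate: every point of an $\ell^p$-neighborhood can be corrected to an exact solution by a change that decays away from the violated equations. On that neighborhood the error bound therefore holds in all $\ell^q$-norms, with a constant independent of the size of the graph. Global subregularity for one finite $p$ implies it for all $q\in[1,\infty]$. For couplings of finite range, the same holds for metric regularity at a point. If $g$ is uniformly smooth and the $G_i$ are convex, one may also start from $p=\infty$. For such systems with Hilbert components, subregularity in $\ell^\infty$ is characterized by the Hilbert space coderivative condition of Zheng and Ng, imposed on a sup-norm neighborhood.

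**Key words.** metric subregularity, calmness, coderivative, Wiener's lemma, decay of sensitivity, Hoffman constant

**AMS subject classifications.** 49J53, 49J52, 90C31, 47H04

## 1. Introduction

Let $F:X\rightrightarrows Y$ be a closed multifunction between Banach spaces. The generalized equation $b\in F(x)$ is metrically subregular at a solution $a$ if, for some $\tau>0$,

$$d(x,F^{-1}(b))\le\tau\,d(b,F(x))\quad\text{for all }x\text{ near }a.\tag{1.1}$$

Equivalently, $F^{-1}$ is calm at $(b,a)$ (see [5]). We speak of global subregularity if (1.1) holds on all of $X$.

Extending work of Ioffe [8], Zheng and Ng [19] derived (1.1) from coderivative conditions at points outside the solution set; Kruger [10] gives a systematic account of such conditions. They depend strongly on the norms. The Fréchet condition of [19, Theorem 3.4] is formulated for a Hilbert space $Y$, where the duality mapping is $y\mapsto y/\|y\|$. In general Banach spaces, [19] uses the larger Clarke coderivative and the duality mapping of the given norm, which for $\ell^\infty$ involves finitely additive measures.

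A large system of equations can be posed in many Banach spaces, and the choice matters. Estimates are easiest to prove in $\ell^2$, exact penalties use $\ell^1$, and componentwise tolerances use $\ell^\infty$. Passing between these norms directly costs a power of the dimension. In this paper we ask how far subregularity itself depends on the choice.

Let $\Lambda$ be a connected graph, finite or infinite, with path distance $d_{ij}$. Let $V(t)<\infty$ bound the number of vertices in each ball of radius $t$. We consider

$$0\in F(x)_i:=g_i(x)+G_i(x_i)\qquad(i\in\Lambda),\tag{GE}$$

where each $G_i:X_i\rightrightarrows Y_i$ is a closed multifunction between Banach spaces and

$$\|g_i(x)-g_i(z)\|\le\sum_jL_{ij}\|x_j-z_j\|.\tag{1.2}$$

The matrix $L$ is assumed to be a *kernel* in one of the following two senses, fixed throughout.

- **(K1)** $t^{-1}\log V(t)\to0$ as $t\to\infty$, and the kernels are the matrices $Ce^{-\beta d_{ij}}$ with $C,\beta>0$.
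- **(K2)** $\Lambda=\mathbb Z^n$, and the kernels are the matrices $k(i-j)$ with $k\ge0$ even and summable.

This format includes constraint systems, complementarity problems and Karush–Kuhn–Tucker (KKT) systems over time horizons and grids. After a translation, the reference solution is $0$.

Our main result (Theorem 3.1) shows that if (GE) is metrically subregular at $0$ in $\ell^p$ for one $p\in[1,\infty)$, then there is a kernel $\mu$ such that every $x$ near $0$ in $\ell^p$ admits a solution $s$ with

$$\|x_i-s_i\|\le\sum_j\mu_{ij}\,d(0,F(x)_j)\qquad\text{for all }i\in\Lambda.\tag{1.3}$$

No convexity, differentiability or uniqueness of solutions is assumed. Thus a single solution realizes the error bound in all $\ell^q$-norms at once. If the $\ell^p$ bound holds on a sup-norm neighborhood, or globally, then so does (1.3).

In section 4 we deduce that global subregularity is independent of $p\in[1,\infty)$ and passes to $p=\infty$. We also show that the Hilbert space condition of [19], imposed on a sup-norm neighborhood, gives subregularity in every $\ell^q$. For smooth-convex systems this condition is necessary for subregularity in $\ell^\infty$. Examples show that the growth assumption cannot simply be omitted, that $p=\infty$ is not admissible in general, and that an $\ell^1$-neighborhood cannot always be enlarged.

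The closest earlier results are linear. Wiener's lemma [18] and its matrix versions [2, 4, 9, 15] state that inverses inherit off-diagonal decay, and [6] treats pseudoinverses on $\ell^2$. Aldroubi, Baskakov and Krishtal [1], Shin and Sun [13], and Tessera [17] proved, for various classes of localized matrices, that boundedness from below on $\ell^p$ is independent of $p$.

The nonlinear results known to us require smoothness and, apart from [11], unique solvability. Sun [16] proved a Wiener lemma for differentiable strongly monotone maps. Shin, Anitescu and Zavala [14] proved exponential decay of sensitivity for nonlinear programs on graphs under strong second-order sufficiency and linear independence of the constraints. Pilyugin and Tikhomirov [11] showed that Lipschitz shadowing, which is an $\ell^\infty$ error bound for the orbit equation of a diffeomorphism, implies structural stability. For a KKT system in case (K1), estimate (1.3) gives exponential decay of the effect of a perturbation from calmness alone, even when neither solutions nor multipliers are unique.

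We borrow the use of exponential weights from Combes and Thomas [3], slowly varying cutoffs from Sjöstrand [15], and the change of exponent by means of weights from Rubio de Francia [12]. In our setting there is no inverse operator to estimate, and a nonconvex equation does not tolerate multiplication by cutoffs. We therefore splice solutions along randomly chosen level sets, and obtain (1.3) by repeated repairs on bounded sets of vertices.

## 2. Preliminaries

Inequalities between vectors or matrices are entrywise. For $u,w\ge0$ and $Q\subset\Lambda$, write $u(Q)=\sum_{i\in Q}u_i$ and $\langle w,u\rangle=\sum_iw_iu_i$. For a symmetric matrix $T\ge0$, let $\|T\|$ be the supremum of its row sums. Then $\|Tu\|_q\le\|T\|\|u\|_q$ for $1\le q\le\infty$. Every kernel has finite norm; in case (K1) this follows from $\sum_nV(n)e^{-\beta n}<\infty$. To *split $T$ at $R$* means to write $T=T'+T''$, where $T''$ consists of the entries with $d_{ij}>R$.

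**LEMMA 2.1.** *Let $T$ be a kernel, $\varepsilon\in(0,1)$ and $R_0\ge1$. There exist $R\ge R_0$ and a kernel $\mu$, with positive entries and $\mu_{ii}\ge1$, such that the splitting of $T$ at $R$ satisfies*

$$\|T''\|\le\varepsilon,\qquad T''\mu\le\varepsilon\mu,\qquad \mu_{ik}\le e^{\varepsilon d_{ij}/R}\mu_{jk}\quad\text{for all }i,j,k.\tag{2.1}$$

*Proof.* Put $H_{ij}=e^{-\varepsilon d_{ij}/R}$. In case (K1), let $T_{ij}=Ce^{-\beta d_{ij}}$. Take $R$ so large that $\varepsilon/R\le\beta/2$ and $C\sum_{n>R}V(n)e^{-\beta n/2}\le\varepsilon$. Then $\mu=H$ works. In case (K2), take $R$ with $\|T''\|\le\varepsilon/2$ and let $\mu=H\sum_{n\ge0}(T''/\varepsilon)^n$. Since convolutions commute, (2.1) follows. □

For $x=(x_i)$, let $|x|=(\|x_i\|)_{i\in\Lambda}$, and let $\|x\|_p$ be the $\ell^p$-norm of $|x|$. Denote the $\ell^p$-sums of the $X_i$ and of the $Y_i$ by $X^p$ and $Y^p$. We assume that (1.2) holds on $X^\infty$, that $g(0)=0$, and that $0\in G_i(0)$. (If (1.2) holds only on a ball of $X^\infty$, compose $g$ with the radial retractions of the $X_i$. This doubles $L$ and changes nothing near $0$.) Put

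$$S=\{x\in X^\infty: 0\in F(x)\},\qquad d_p(x,S)=\inf_{s\in S}\|x-s\|_p,\qquad\psi_i(x)=d(0,F(x)_i).$$

Define $F_p:X^p\rightrightarrows Y^p$ by $F_p(x)=F(x)\cap Y^p$. This multifunction is closed, and for it (1.1) reads $d_p(x,S)\le\tau\|\psi(x)\|_p$.

The residual $\psi$ may be discontinuous or infinite, so we work with

$$\phi_i(x)=\inf\{\|\xi-x_i\|+\|g_i(x)+y\|:(\xi,y)\in\operatorname{Gr}(G_i)\}.$$

Clearly $\phi\le\psi$, and $S=\{\phi=0\}$ because the graphs are closed. From now on we replace $L$ by a kernel that dominates $I+L$. Then $\|L\|\ge1$ and

$$|\phi(x)-\phi(z)|\le L|x-z|.\tag{2.2}$$

In particular, each $\phi_i$ is continuous under bounded componentwise convergence, and $S$ is closed under such convergence.

Let $[x,z]_Q$ be the point that equals $x$ on $Q$ and $z$ elsewhere. With $u=|x-z|$, (2.2) gives

$$\phi_i([x,z]_Q)\le 1_Q(i)\phi_i(x)+1_{\Lambda\setminus Q}(i)\phi_i(z)+\sum_jL_{ij}|1_Q(i)-1_Q(j)|u_j.\tag{2.3}$$

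We denote the sum over $i$ of the last term by $\partial_Q(u)$. For finite $Q$, it is continuous under bounded componentwise convergence of $u$. For $u\in\ell^1$, it tends to $0$ as $Q\uparrow\Lambda$.

Fix an exponent $r\in[1,\infty]$, which will describe the neighborhoods. For $\tau>0$ and $\delta\in(0,\infty]$, we say that **$E(p,q)$ holds with constants $(\tau,\delta)$** if every $x\in X^q$ with $\|x\|_r+\|\phi(x)\|_p<\delta$ admits $s\in S$ such that $\|x-s\|_p\le\tau\|\phi(x)\|_p$.

**LEMMA 2.2.** *Let $1\le p\le r$, and suppose that*

$$d_p(x,S)\le\tau\|\psi(x)\|_p\quad\text{for all }x\in X^p\text{ with }\|x\|_r+\|\psi(x)\|_p<\delta.\tag{2.4}$$

*Then $E(p,p)$ holds with constants $(3+2\tau\|L\|,\ \delta/(4\|L\|))$.*

*Proof.* Choosing near minimizers in the definition of $\phi(x)$, we obtain $\tilde x$ with $|\tilde x-x|\le2\phi(x)$ and $\psi(\tilde x)\le2L\phi(x)$. Apply (2.4) to $\tilde x$. □

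We call (GE) *smooth-convex* if every $G_i$ has a convex graph and there are linear maps $A_i:X^\infty\to Y_i$ such that, for each $\eta>0$,

$$\|g_i(x)-g_i(z)-A_i(x-z)\|\le\eta\,(L|x-z|)_i\qquad(i\in\Lambda)\tag{2.5}$$

for all $x,z$ in some ball of $X^\infty$ centered at $0$.

Let $z^\theta$, $\theta\in[0,1)$, lie in such a ball, with each component a step function of $\theta$, and let $\bar z=\int z^\theta d\theta$. By (1.2) and (2.5), $\|A_i\xi\|\le(1+\eta)(L|\xi|)_i$, so $A_i$ commutes with this integral. Since the distance to $\operatorname{Gr}(G_i)$ is convex, Jensen's inequality gives

$$\phi(\bar z)\le\int_0^1\big(\phi(z^\theta)+\eta L|z^\theta-\bar z|\big)\,d\theta.\tag{2.6}$$

## 3. Localization of metric subregularity

We first pass from the exponent $p$ to the exponent $1$ (Lemmas 3.1–3.3), and then from the exponent $1$ to a componentwise estimate (Lemmas 3.4–3.6). The first lemma replaces a compactness argument.

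**LEMMA 3.1.** *Let $q\in[1,\infty]$ and $C\ge1$. Suppose that for every $x\in X^q$ with $\|x\|_r+\|\phi(x)\|_1<\delta$ there is a sequence $s^n\in S$, bounded in $X^\infty$, such that*

$$\limsup_n|x-s^n|(Q)\le C\|\phi(x)\|_1\quad\text{for every finite }Q.$$

*Then $E(1,q)$ holds with constants $(4C,\delta/(5C))$.*

*Proof.* Take such an $x$ with $m=\|\phi(x)\|_1>0$. Along a subsequence, the scalar vectors $|x-s^n|$ converge componentwise to some $u$, and $\|u\|_1\le Cm$. Choose a finite $Q$ with $\phi(x)(\Lambda\setminus Q)+\partial_Q(u)<m/2$. By (2.3), for large $n$ the point $z=[s^n,x]_Q$ satisfies

$$\|z-x\|_1\le2Cm,\qquad\|\phi(z)\|_1\le m/2.$$

If $\|x\|_r+m<\delta/(5C)$, this step can be repeated until the residual vanishes, or indefinitely. The total displacement is at most $4Cm$, and the limit lies in $S$. □

The next lemma is the central estimate. It uses the unweighted error bound to reduce the residual in a weighted norm.

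**LEMMA 3.2.** *Let $1<p\le r$, let $E(p,p)$ hold with constants $(\tau,\delta)$, and let $\varepsilon\in(0,1)$. Split $L$ at some $R$ for which $\|L''\|\le\varepsilon$. Let $W$ be a vector with $0<\inf W\le\sup W<\infty$ and*

$$L''W\le\varepsilon W,\qquad|\log W_i-\log W_j|\le\varepsilon\ \text{ whenever }d_{ij}\le R.\tag{3.1}$$

*Put $\alpha=1-1/p$ and $N(\xi)=\|W^{-\alpha}\xi\|_p$. If $p<\infty$, let $\sigma=\varepsilon^{1/p}$. If $p=\infty$, let $\sigma=\varepsilon$, and assume that (GE) is smooth-convex and that (2.5) holds with $\eta=\varepsilon$ on the closed ball of radius $(1+\tau)\delta$.*

*Suppose that $x\in X^p$, $s\in S$ and $u=|x-s|$ satisfy*

$$\|x\|_r+\|\phi(x)\|_p+2\|L\|\|u\|_p<\delta.\tag{3.2}$$

*Then there is $v\in X^p$ such that*

$$N(|v-x|)\le C_0\big(N(\phi(x))+\sigma N(u)\big),\qquad N(\phi(v))\le C_0\sigma\big(N(\phi(x))+N(u)\big),\tag{3.3}$$

*where $C_0\ge1$ depends only on $\tau$ and $\|L\|$.*

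*Proof.* Below, $C$ denotes constants that depend only on $\tau$ and $\|L\|$. Let $T\ge0$ be symmetric, with $\|T\|\le c$ and $TW\le cW$. Then $N(T\xi)\le cN(\xi)$ for $\xi\ge0$. This is clear for $p=\infty$, and otherwise it follows from Hölder's inequality in the form

$$(T\xi)_i^p\le(TW)_i^{p-1}\sum_jT_{ij}W_j^{1-p}\xi_j^p.$$

Hence

$$N(L'\xi)\le3\|L\|N(\xi),\qquad N(L''\xi)\le\varepsilon N(\xi).\tag{3.4}$$

Let $h=\log W$ and $B_k=\{i:|h_i-k|<4\}$ for $k\in\mathbb Z$. For a family $(\xi^k)$ of vectors, let $\mathcal N(\xi^k)$ be the $\ell^p(\mathbb Z)$-norm of $k\mapsto e^{-\alpha k}\|\xi^k\|_p$. Each vertex lies in at most eight sets $B_k$, so

$$\mathcal N(1_{B_k}\xi)\le CN(\xi),\qquad N\Big(\sum_k1_{B_k}\xi^k\Big)\le C\mathcal N(\xi^k),\qquad\mathcal N(L''\xi^k)\le\varepsilon\mathcal N(\xi^k).\tag{3.5}$$

For $\theta\in[0,1)$, put $k_i=\lfloor h_i+\theta\rfloor$. Let $L^\theta$ consist of the entries $L'_{ij}$ for which $k_i\ne k_j$. By (3.1), each entry is retained only for a set of $\theta$ of measure at most $\varepsilon$.

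Suppose first that $p<\infty$. Minkowski's inequality gives $\int(L^\theta\xi)_i^p\,d\theta\le\varepsilon(L'\xi)_i^p$. Therefore, for every $\xi\ge0$ in $\ell^p$ there is $\theta$ with

$$N(L^\theta\xi)\le C\sigma N(\xi).\tag{3.6}$$

*Step 1: cutting.* Choose $\theta$ so that (3.6) holds for $\xi=u$. Let $x^k$ equal $x$ where $|k_i-k|\le2$, and $s$ elsewhere. Then

$$|x^k-x|\le u,\qquad x^k_i=x_i\ \text{ if }|h_i-k|\le2,\qquad x^k_i=s_i\ \text{ if }|h_i-k|\ge3.\tag{3.7}$$

By (2.3) and (3.1),

$$\phi(x^k)\le1_{B_k}\big(\phi(x)+L^\theta u+L''u\big)+L''(1_{B_k}u).\tag{3.8}$$

By (2.2) and (3.2), property $E(p,p)$ applies to each $x^k$. It gives $s^k\in S$ such that $\zeta^k=|s^k-x^k|$ satisfies $\|\zeta^k\|_p\le\tau\|\phi(x^k)\|_p$. Put $D=\sum_k1_{B_k}\zeta^k$. From (3.4)–(3.6) and (3.8),

$$N(D)+\mathcal N(\zeta^k)\le C\big(N(\phi(x))+\sigma N(u)\big).\tag{3.9}$$

*Step 2: splicing.* Choose a new $\theta$ so that (3.6) holds for $\xi=D$. With the corresponding $k_i$, put $v_i=s_i^{k_i}$. Since $|k_i-h_i|<1$, (3.7) gives $|v-x|\le D$.

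Fix $i$ and let $k=k_i$. Since $s^k\in S$, we have $\phi_i(v)\le\sum_jL_{ij}\|v_j-s^k_j\|$. The terms with $k_j=k$ vanish. If $d_{ij}\le R$, then $|h_j-k|<2$, so $\|v_j-s^k_j\|\le2D_j$. For every $j$, we have $\|v_j-s_j^k\|\le D_j+u_j+\zeta_j^k$. Thus

$$\phi(v)\le2L^\theta D+L''(D+u)+\sum_k1_{B_k}L''\zeta^k.\tag{3.10}$$

Since $\varepsilon\le\sigma\le1$, (3.3) follows from (3.4)–(3.6), (3.9) and (3.10).

Now let $p=\infty$. In each step, average the constructed points over $\theta$ instead of selecting one value. Relations (3.7) and $|v-x|\le D$ persist. By (2.6), estimates (3.8) and (3.10) hold with $\varepsilon L'$ in place of $L^\theta$, and with the additional terms $\varepsilon L(1_{B_k}u)$ and $2\varepsilon LD$, respectively. Hence (3.9) and (3.3) follow as before. □

**LEMMA 3.3.** *Let $1\le p\le r$ and $p<\infty$. If $E(p,p)$ holds with constants $(\tau,\delta)$, then $E(1,p)$ holds with constants $(\tau_1,c\delta)$, where $\tau_1,c>0$ depend only on $p,\tau,L,V$. The same is true for $p=r=\infty$ if (GE) is smooth-convex and either $\delta$ is sufficiently small or $g$ is linear.*

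*Proof.* We may assume $p>1$. Let $K=4\max\{C_0,\tau\}$ and $M=10K\|L\|$. Fix $\varepsilon$ so small that

$$C_0\sigma(1+2K)\le1/4.$$

If $p=\infty$, the assumption of Lemma 3.2 concerning (2.5) holds for small $\delta$, and for every $\delta$ if $g$ is linear. Take $R$ and $\mu$ from Lemma 2.1 for $T=L$.

Fix $\bar x\in X^p$ with $m=\|\phi(\bar x)\|_1>0$ and $\|\bar x\|_r+m<\delta/(M\|\mu\|)$. For $0<t\le1$, put

$$W^t=t+\frac{\mu\phi(\bar x)}{\|\mu\|m}.$$

By (2.1), $W^t$ satisfies (3.1). The second summand has total mass at most $1$, so $t\le W^t\le2$. The associated norms $N_t$ satisfy

$$\|\xi\|_p\le2N_t(\xi),\qquad N_1(\xi)\le\|\xi\|_p,\qquad N_t\le N_{t/2}\le2N_t.$$

Let $U_t=\{x\in X^p:\|x\|_r+MN_t(\phi(x))<\delta\}$. We claim that, for $t=1,\frac12,\frac14,\dots$,

$$\text{every }x\in U_t\text{ admits }s\in S\text{ with }N_t(|x-s|)\le KN_t(\phi(x)).\tag{3.11}$$

For $t=1$ this follows from $E(p,p)$. Assume (3.11) for $t$, and write $N=N_{t/2}$. Since $U_{t/2}\subset U_t$, the assertion for $t/2$ holds with $2K$ in place of $K$. We now restore the constant $K$.

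Let $x\in U_{t/2}$, and choose $s\in S$ with $N(|x-s|)\le2KN(\phi(x))$. The choice of $M$ ensures (3.2). Lemma 3.2 gives $v$ with

$$N(|v-x|)\le\tfrac K2N(\phi(x)),\qquad N(\phi(v))\le\tfrac14N(\phi(x)).$$

Since $K+M/4\le M$, the point $v$ belongs to $U_{t/2}$. So some $s'\in S$ satisfies

$$N(|v-s'|)\le2KN(\phi(v))\le\tfrac K2N(\phi(x)).$$

The triangle inequality gives (3.11) for $t/2$.

Because $\phi(\bar x)\le\|\mu\|mW^t$, we have $N_t(\phi(\bar x))\le\|\mu\|m$. Hence $\bar x\in U_t$ for all $t$. Let $s^n$ be the solution given by (3.11) for $x=\bar x$ and $t=2^{-n}$. These solutions are bounded in $X^\infty$. For finite $Q$, Hölder's inequality gives

$$|\bar x-s^n|(Q)\le K\|\mu\|m\,W^t(Q)^\alpha\le K\|\mu\|m\,(1+2^{-n}\#Q).$$

Lemma 3.1 completes the proof. □

Call a subset of $\Lambda$ of diameter at most $\rho$ a *$\rho$-window*. There are countably many $\rho$-windows, and each has at most $V(\rho)$ elements.

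**LEMMA 3.4.** *For every $C\ge1$ there exist $\rho\ge1$ and a kernel $\mu_C$, depending only on $C,L,V$, with the following property. If $u,f\ge0$ are bounded and*

$$u(Q)\le C\big(f(Q)+\partial_Q(u)\big)\tag{3.12}$$

*for every $\rho$-window $Q$, then $u\le\mu_Cf$.*

*Proof.* Apply Lemma 2.1 to $L$ with $\varepsilon=1/(8C\|L\|)$. Treating $L'$ and $L''$ separately, we get

$$\sum_iL_{ij}|\mu_{ik}-\mu_{jk}|\le(2\varepsilon\|L\|+2\varepsilon)\mu_{jk}\le\frac{\mu_{jk}}{2C}.\tag{3.13}$$

Let $\gamma>0$, to be fixed below, and put $\mu^\gamma_{ij}=\min\{\mu_{ij},\gamma\}$. Choose $\rho$ so that $\mu_{jk}\le\gamma$ whenever $d_{jk}>\rho/2$.

Fix $k$, and let $w_j=(\mu_{jk}-\gamma)_+$. The sets $\{w>t\}$, $t>0$, are $\rho$-windows. Integrating (3.12) over them and using (3.13), we obtain

$$\langle w,u\rangle\le C\langle w,f\rangle+C\sum_{i,j}L_{ij}|w_i-w_j|u_j\le C(\mu f)_k+\tfrac12(\mu u)_k.$$

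The left side equals $(\mu u)_k-(\mu^\gamma u)_k$. Therefore

$$u\le\mu u\le2C\mu f+2\mu^\gamma u.\tag{3.14}$$

Consider the submultiplicative norm $\|T\|_\beta=\sup_i\sum_j|T_{ij}|e^{\beta d_{ij}}$. In case (K2) take $\beta=0$. In case (K1) take $\beta$ to be half the decay rate of $\mu$. In both cases $\|\mu\|_\beta<\infty$, and $\|\mu^\gamma\|_\beta\to0$ as $\gamma\to0$. Fix $\gamma$ with $\|2\mu^\gamma\|_\beta\le1/2$. Since $u$ is bounded, iteration of (3.14) yields

$$u\le2C\sum_{n\ge0}(2\mu^\gamma)^n\mu f.$$

The matrix on the right is a kernel in case (K2). In case (K1) it is dominated by a multiple of $e^{-\beta d_{ij}}$. □

The next lemma produces a solution for which (3.12) holds.

**LEMMA 3.5.** *Let $C,\rho,\mu_C$ be as in Lemma 3.4, and let $x\in X^\infty$ and $s^0\in S$. Let $\mathcal W$ be a nonempty family of strictly positive vectors $w$ with $\langle w,|x-s^0|\rangle<\infty$. Suppose that*

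$$\mathcal S=\{s\in S:\langle w,|x-s|\rangle\le\langle w,|x-s^0|\rangle\text{ for all }w\in\mathcal W\}$$

*is bounded in $X^\infty$. Suppose also that, whenever $s\in\mathcal S$ and a $\rho$-window $Q$ violates (3.12) with $u=|x-s|$ and $f=\phi(x)$, there is $s'\in S$ with*

$$\big\langle w,|s'-[x,s]_Q|\big\rangle\le\tfrac12\langle w,1_Qu\rangle\quad\text{for all }w\in\mathcal W.\tag{3.15}$$

*Then some $s\in S$ satisfies $|x-s|\le\mu_C\phi(x)$.*

*Proof.* Inequality (3.15) implies

$$\langle w,|x-s'|\rangle\le\langle w,u\rangle-\tfrac12\langle w,1_Qu\rangle,\qquad\langle w,|s'-s|\rangle\le\tfrac32\langle w,1_Qu\rangle.$$

In particular $s'\in\mathcal S$. Start from $s^0$ and run through a sequence in which every window occurs infinitely often. Replace $s$ by $s'$ whenever the current window violates (3.12).

Fix $w\in\mathcal W$. The sum of $\langle w,1_Qu\rangle$ over all replacements is at most $2\langle w,|x-s^0|\rangle$. Hence the iterates converge componentwise and boundedly to some $s\in S$.

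Suppose that a window $Q$ violates (3.12) for this limit. Then it does so for all late iterates, with $u(Q)$ bounded away from zero. This contradicts the finiteness of the sum. So (3.12) holds for every window, and Lemma 3.4 applies. □

**LEMMA 3.6.** *Let $q\in[1,\infty]$, and let $E(1,q)$ hold with constants $(\tau,\delta)$. There exist a kernel $\mu$ and $c>0$, depending only on $\tau,L,V$, such that every $x\in X^q$ with $\|x\|_r<c\delta$ admits $s\in S$ with $|x-s|\le\mu\phi(x)$.*

*Proof.* We may assume $\tau\ge1$. We apply Lemma 3.5 twice. In its notation, if $Q$ violates (3.12), then by (2.3) the point $z=[x,s]_Q$ satisfies

$$|z-x|\le u,\qquad\|\phi(z)\|_1<u(Q)/C.\tag{3.16}$$

*Step 1: small total residual.* Let $\delta_1=\delta/(2\tau)$, and let $x\in X^q$ satisfy $\|x\|_r+\|\phi(x)\|_1<\delta_1$. Take $C=2\tau$, $\mathcal W=\{1_\Lambda\}$, and $s^0\in S$ with $\|x-s^0\|_1\le\tau\|\phi(x)\|_1$.

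For $s\in\mathcal S$ we have $\|u\|_1\le\tau\|\phi(x)\|_1$, so $\mathcal S$ is bounded. By (3.16), $z\in X^q$ and $\|z\|_r+\|\phi(z)\|_1<\delta$. Thus $E(1,q)$ gives $s'\in S$ with $\|s'-z\|_1\le u(Q)/2$, which is (3.15). Lemma 3.5 shows that $x$ admits a solution $s$ with $|x-s|\le\mu'\phi(x)$, where $\mu'=\mu_{2\tau}$.

*Step 2: arbitrary total residual.* Let $T$ be a kernel that dominates both $L$ and $\mu'$. Put $B=4\|T\|$ and $C=8B$, and take $\rho$ from Lemma 3.4. Apply Lemma 2.1 to $T$ with $\varepsilon=1/(4B)$ and $R_0=\rho$, obtaining $R$ and a kernel $\nu$. Let $\mathcal W$ be the family of columns of $\nu$. By (2.1),

$$\mu'w\le Bw,\qquad T''w\le\varepsilon w\qquad(w\in\mathcal W).$$

Let $x\in X^q$ satisfy $(1+\|\nu\|+V(\rho)\|\nu\|)\|x\|_r<\delta_1$, and take $s^0=0$. For $s\in\mathcal S$ we have $u\le\nu u\le\nu|x|$, so $\mathcal S$ is bounded. By (3.16), $z\in X^q$ and $\|z\|_r+\|\phi(z)\|_1<\delta_1$. Step 1 gives $s'\in S$ with $|s'-z|\le\mu'\phi(z)$.

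Let $w\in\mathcal W$. At vertices within distance $R$ of $Q$, we have $w_i\le e^{2\varepsilon}\min_Qw\le2\min_Qw$. At the other vertices, (2.3) gives $\phi_i(z)\le(T''(1_Qu))_i$. Hence, by (3.16),

$$\langle w,|s'-z|\rangle\le B\langle w,\phi(z)\rangle\le B\Big(\frac2C+\varepsilon\Big)\langle w,1_Qu\rangle=\tfrac12\langle w,1_Qu\rangle.$$

Thus (3.15) holds, and Lemma 3.5 gives the result with $\mu=\mu_C$. □

We can now prove the main result.

**THEOREM 3.1.** *Assume (K1) or (K2). Let $1\le p<\infty$, $p\le r\le\infty$ and $\delta\in(0,\infty]$. Suppose that*

$$d_p(x,S)\le\tau\|\psi(x)\|_p\quad\text{for all }x\in X^p\text{ with }\|x\|_r+\|\psi(x)\|_p<\delta.$$

*Then there exist a kernel $\mu$ and $c>0$, depending only on $p,\tau,L,V$, such that every $x$ with $\|x\|_r<c\delta$ admits $s\in S$ with*

$$|x-s|\le\mu\phi(x)\le\mu\psi(x).\tag{3.17}$$

*In particular, for these $x$,*

$$d_q(x,S)\le\|\mu\|\,\|\psi(x)\|_q\qquad\text{for all }q\in[1,\infty].\tag{3.18}$$

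*The same holds for $p=r=\infty$ if (GE) is smooth-convex and either $\delta$ is sufficiently small or $g$ is linear.*

*Proof.* Lemmas 2.2 and 3.3 give $E(1,p)$. Lemma 3.6 then gives (3.17), with some kernel $\mu^0$, for all $x\in X^p$ with $\|x\|_r<c_0\delta$.

It remains to remove the restriction $x\in X^p$. Let $x\in X^\infty$ satisfy $\|x\|_r+\|\phi(x)\|_1<c_0\delta$. Take finite sets $Q_n\uparrow\Lambda$, and put $x^n=[x,0]_{Q_n}$. There are $s^n\in S$ with $|x^n-s^n|\le\mu^0\phi(x^n)$. Since $\phi(x^n)\to\phi(x)$ boundedly and componentwise, the $s^n$ are bounded and

$$\limsup_n|x-s^n|\le\mu^0\phi(x).$$

Lemma 3.1 yields $E(1,\infty)$, and Lemma 3.6 with $q=\infty$ gives (3.17). Taking norms gives (3.18). □

*Remark.* If $x$ solves the perturbed equation $y\in F(x)$, then $\psi(x)\le|y|$. In case (K1), (3.17) therefore gives the calmness estimate

$$\|x_i-s_i\|\le C\sum_je^{-\beta d_{ij}}\|y_j\|.$$

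The constants are the same for all graphs with growth bound $V$, whatever their size.

## 4. Norm independence and coderivative conditions

We continue to assume (K1) or (K2).

**THEOREM 4.1.** *Let $1\le p<\infty$.*

(i) *If $F_p$ is globally metrically subregular, then so is $F_q$ for every $q\in[1,\infty]$.*

(ii) *If $F_p$ is metrically subregular at $0$, then so is $F_q$ for every $q\in[1,p]$. If, in addition, $g$ and the $G_i$ are positively homogeneous, this holds for every $q\in[1,\infty]$.*

(iii) *If (GE) is smooth-convex and $F_\infty$ is metrically subregular at $0$, then so is $F_q$ for every $q\in[1,\infty]$. If $g$ is linear and the $G_i$ are convex, then (i) also holds for $p=\infty$.*

*Proof.* For (i), apply Theorem 3.1 with $r=\delta=\infty$. For (ii), take $r=p$ and note that $\|x\|_p\le\|x\|_q$ when $q\le p$. In the homogeneous case, subregularity at $0$ is global by scaling, so (i) applies. For (iii), use the last assertion of Theorem 3.1. □

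The following linear consequences require no injectivity.

**COROLLARY 4.1.** *Let $A=(A_{ij})$ be a matrix of linear operators $A_{ij}:X_j\to Y_i$ with $\|A_{ij}\|\le L_{ij}$.*

(i) *If $A:X^p\to Y^p$ has closed range for one $p\in[1,\infty]$, then it has closed range for all $p\in[1,\infty]$.*

(ii) *Let $\Lambda$ be finite and $X_i=Y_i=\mathbb R$. Let $H_p(A)$ be Hoffman's constant [7], that is, the least $H$ such that*

$$d_p(x,\{z:Az\le b\})\le H\|(Ax-b)_+\|_p$$

*for all $x$ and all $b$ for which the system is solvable. For $p,q\in[1,\infty]$, the constant $H_q(A)$ is bounded in terms of $H_p(A),p,L,V$ alone.*

*Proof.* Closedness of the range is equivalent to global subregularity of $Ax=0$, so (i) follows from Theorem 4.1. For (ii), translate a solution of $Az\le b$ to the origin and apply (3.18) with $r=\delta=\infty$. □

Wiener's lemma is itself a special case. If $A$ is convolution on $\mathbb Z$ by a summable sequence whose Fourier series has no zeros, then $A$ is invertible on $\ell^2$. Estimate (3.17), applied to $x=A^{-1}1_{\{0\}}$, shows that $x\in\ell^1$.

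The next three examples delimit Theorem 4.1.

*Example 4.1 (growth).* Let $\Lambda$ be the rooted binary tree. Let $(Px)_i$ be the value of $x$ at the parent of $i$, and $0$ at the root. Then $\|Px\|_p=2^{1/p}\|x\|_p$, so $A=I-2^{-1/2}P$ is bounded below on $\ell^p$ for all $p\ne2$. It is also injective on $\ell^2$. Let $x_i=2^{-n/2}$ on the generations $n<N$, and $x_i=0$ elsewhere. Then $\|x\|_2^2=N$ and $\|Ax\|_2^2=2$. Thus subregularity fails exactly for $p=2$.

*Example 4.2 ($p=\infty$).* On $\mathbb Z$, let $g_i(x)=x_{i+1}-x_i$. Let $G_i(t)=\{0\}$ for $t\in\{0,1,\frac12,\frac14,\dots\}$, and $G_i(t)=\emptyset$ otherwise. A nonconstant $x$ with finite residual has two adjacent entries, one equal to $\|x\|_\infty$ and the other at most half of it. Hence $F_\infty$ is globally subregular with constant $2$.

For $p<\infty$, the only solution in $X^p$ is $0$. The points $2^{-n}1_{\{1,\dots,n\}}$ tend to $0$, and their ratio of distance to residual is $(n/2)^{1/p}$. So $F_p$ is not subregular at $0$.

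*Example 4.3 (neighborhoods).* Divide the path $\mathbb N$ into consecutive blocks of lengths $n=1,2,\dots$. On the $n$th block take unknowns $(\xi_k,\zeta_k)\in\mathbb R^2$, $1\le k\le n$, with the sum norm. Impose $\xi_k\in\{0,1/n\}$ through the domains of the $G_i$, together with

$$\zeta_k=\xi_k+\zeta_{k+1}/2\quad(\zeta_{n+1}:=0),\qquad\zeta_1\le(2-2^{2-n})/n.$$

If $\|x\|_1<1$ and the residual is finite, then each block contains some $\xi_k=0$, and the equations imply the inequality. Solving them for $\zeta$ shows that $F_1$ is subregular at $0$ with constant $2$.

Now let $x^n$ be supported on the $n$th block, have all $\xi_k=1/n$ there, and satisfy the equations. Then $\|x^n\|_q\le3n^{1/q-1}$, the residual is $2^{1-n}/n$, and $d_q(x^n,S)\ge1/n$. So $F_q$ is not subregular at $0$ for any $q>1$.

For metric regularity and couplings of finite range, the phenomenon in Example 4.3 does not occur. Recall that $F_p$ is metrically regular at $0$ for $0$ if $d(x,F_p^{-1}(y))\le\tau d(y,F_p(x))$ for some $\tau$ and all $(x,y)$ near $(0,0)$.

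**THEOREM 4.2.** *Suppose that, for some $R_0\ge1$, each $g_i$ depends only on the $x_j$ with $d_{ij}\le R_0$. If $F_p$ is metrically regular at $0$ for $0$ for one $p\in[1,\infty)$, then so is $F_q$ for every $q\in[1,\infty]$.*

*Proof.* For small $y\in Y^p$, the equation $y\in F(x)$ has a solution of norm $O(\|y\|_p)$. Apply Theorem 3.1 at that solution, with $r=p$. Since the constants are uniform in $y$, we obtain a kernel $\mu$ such that, whenever $\|x\|_p$ and $\|y\|_p$ are small and $y'\in F(x)$,

$$|x-s|\le\mu|y-y'|\quad\text{for some }s\in F^{-1}(y).\tag{4.1}$$

Choose $\rho>R_0$ so that $\|L\|\sum_{j:\,d_{jk}>\rho-R_0}\mu_{jk}\le1/4$ for all $k$.

Now let $y'\in F(x)$, where $x,y',y$ are small in the sup-norm. Put $f=|y-y'|$ and fix a vertex $k$. Let $Q$ and $P$ be the closed balls about $k$ of radii $\rho$ and $\rho+2R_0$. Define

$$\tilde x=[x,0]_P,\qquad\tilde y'=g(\tilde x)+1_P\,(y'-g(x))\in F(\tilde x).$$

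Then $\tilde y'=y'$ on $Q$. Let $\tilde y$ be obtained from $\tilde y'$ by replacing its $k$th entry with $y_k$. These vectors have supports of bounded size, so they are small in $\ell^p$. By (4.1), there is $\tilde s\in F^{-1}(\tilde y)$ with $\|\tilde s_j-\tilde x_j\|\le\mu_{jk}f_k$ for all $j$.

Put $x^+=[\tilde s,x]_Q$, and define $y^+\in F(x^+)$ by

$$y^+=\tilde y+g(x^+)-g(\tilde s)\ \text{ on }Q,\qquad y^+=y'+g(x^+)-g(x)\ \text{ off }Q.$$

Then $f^+=|y-y^+|$ satisfies $f^+\le f-f_k1_{\{k\}}+\omega$, where $\omega\ge0$ is supported within distance $\rho+R_0$ of $k$. By the choice of $\rho$, $\|\omega\|_1\le f_k/4$. With $\nu_{ij}=2^{-d_{ij}/(\rho+R_0)}$, it follows that

$$(\nu f^+)_i\le(\nu f)_i-\tfrac12\nu_{ik}f_k,\qquad\|x_i^+-x_i\|\le2\|\mu\|\nu_{ik}f_k.\tag{4.2}$$

Repeat this step with $y$ fixed, visiting every vertex infinitely often. By (4.2), all the defects are at most $\nu f$, and the total componentwise displacement is at most $4\|\mu\|\nu f$. So the process is well defined for sufficiently small initial data, and it converges componentwise to some $s$.

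By (4.2) again, the $k$th defect tends to zero along the visits to $k$. Since $G_k$ is closed, $y\in F(s)$. Thus $|s-x|\le4\|\mu\|\nu|y-y'|$. For every $q$, this gives the Aubin property of $F_q^{-1}$ at $(0,0)$, which is equivalent to metric regularity of $F_q$ [5]. □

Finally we return to coderivatives. Let all $X_i$ and $Y_i$ be real Hilbert spaces. For $(x,y)\in\operatorname{Gr}(F_2)$, the relation $x^*\in\hat D^*F_2(x,y)(y^*)$ means that

$$\langle x^*,x'-x\rangle-\langle y^*,y'-y\rangle\le o(\|x'-x\|_2+\|y'-y\|_2)$$

as $(x',y')\to(x,y)$ in $\operatorname{Gr}(F_2)$. For $y\ne0$, let $J_\varepsilon(y)$ be the set of unit vectors of $Y^2$ at distance less than $\varepsilon$ from $y/\|y\|_2$. We use the Hilbert space case of [19, Lemma 3.1].

**LEMMA ZN.** *Let $\tau,\eta>0$, $\bar x\in X^2$, and $\tau d(0,F_2(\bar x))<t<d_2(\bar x,S)$. Then there exist $(x,y)\in\operatorname{Gr}(F_2)$, $y^*\in Y^2$ and $x^*\in\hat D^*F_2(x,y)(y^*)$ such that*

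$$\|x-\bar x\|_2<t,\qquad0<\|y\|_2<t/\tau,\qquad\|x^*\|_2\le1/\tau,\qquad\big\|y^*-y/\|y\|_2\big\|_2<\eta.$$

**THEOREM 4.3.** *Let all $X_i,Y_i$ be Hilbert spaces. Consider the condition that, for some $\varepsilon,\kappa,\delta>0$,*

$$d\big(0,\hat D^*F_2(x,y)(J_\varepsilon(y))\big)\ge\kappa\tag{4.3}$$

*for all $(x,y)\in\operatorname{Gr}(F_2)$ with $x\notin S$, $\|x\|_\infty<\delta$ and $\|y\|_\infty<\delta$.*

(i) *This condition implies (3.17) on a neighborhood of $0$ in $X^\infty$. Hence $F_q$ is metrically subregular at $0$ for every $q\in[1,\infty]$.*

(ii) *If (GE) is smooth-convex, the condition is equivalent to metric subregularity of $F_\infty$ at $0$.*

*Proof.* (i) Let $\tau=2/\kappa$, and let $\bar x\in X^2$ satisfy $\|\bar x\|_\infty+\|\psi(\bar x)\|_2<\delta/(2+2\tau)$. Suppose that $\tau\|\psi(\bar x)\|_2<d_2(\bar x,S)$. Apply Lemma ZN with $t<2\tau\|\psi(\bar x)\|_2$. The resulting point $(x,y)$ has $x\notin S$ and $\|x\|_\infty,\|y\|_\infty<\delta$. For small $\eta$, dividing $(x^*,y^*)$ by $\|y^*\|_2$ contradicts (4.3). Hence Theorem 3.1 applies with $p=2$ and $r=\infty$.

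(ii) Let $F_\infty$ be subregular at $0$. Theorem 3.1 gives (3.17) near $0$ in $X^\infty$. We now adapt the convex argument of [19, Theorem 3.3]. Put $\tau=\|\mu\|$ and $\eta=1/(8\tau\|L\|)$.

Let $(x,y)\in\operatorname{Gr}(F_2)$ with $x\notin S$. If $\|x\|_\infty$ and $\|y\|_\infty$ are small enough, there is $s\in S$ with $|x-s|\le\mu|y|$, and (2.5) holds with this $\eta$ on a ball containing $x$ and $s$. For $t\in(0,1)$, put

$$x_t=x+t(s-x),\qquad y_t=(1-t)y+\big(g(x_t)-g(x)\big)-t\big(g(s)-g(x)\big).$$

Convexity of the $G_i$ gives $y_t\in F_2(x_t)$. By (2.5),

$$\|y_t-(1-t)y\|_2\le2\eta t\|L\|\|s-x\|_2\le t\|y\|_2/4.$$

Let $y^*\in J_{1/2}(y)$ and $x^*\in\hat D^*F_2(x,y)(y^*)$. Since $\langle y^*,y\rangle\ge\|y\|_2/2$,

$$t\langle x^*,s-x\rangle\le\langle y^*,y_t-y\rangle+o(t)\le-t\|y\|_2/4+o(t).$$

Because $\|s-x\|_2\le\tau\|y\|_2$, it follows that $\|x^*\|_2\ge1/(4\tau)$. This is (4.3) with $\varepsilon=1/2$ and $\kappa=1/(4\tau)$. □
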